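# Anti-Delay Kalman Filter Fusion on Undirected Sensor Networks: Convergence Below Twice the Diameter and the Packet Length It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast every sensor can obtain the centralized Kalman estimate on a known, connected, undirected network. The network has $n$ sensors, diameter $d_g$, and time-varying transmission delays of at most $d_t$. Let $\Delta=(d_t+1)d_g$. Message passing takes $\Delta$ rounds on a tree, but on a general graph a spanning tree guarantees only $2\Delta$.

For each $k\ge2$, we give an exact filter that takes $\bigl(2-\frac{2}{2^{k+1}-1}\bigr)\Delta$ rounds, up to one hop, with packets of $O(n^{1/(k+1)}\log n)$ information blocks. We prove that the exponent $1/(k+1)$ is worst-case optimal for this deadline among differentiable protocols of gain $n^{o(1)}$. The gain measures cancellation and equals one for every linear protocol with nonnegative weights. With no restriction on the gain, the exponent is at least $1/(k+2)^2$.

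## I. Introduction

Sensors that track a vehicle should agree on an accurate estimate before the next sample arrives. A distributed Kalman filter (DKF) can reproduce the centralized estimate if every sensor learns the sum of the local information vectors and matrices. Delays and limited packet length determine how long this takes.

Wu et al. [2] computed the sum on trees by message passing and treated other graphs by removing loops. Yu et al. [1] added time stamps and buffers to handle time-varying delays. Their convergence theorem [1, Theorem 2] assumes an undirected tree and counts $d_td_g$ iterations. This becomes $\Delta=(d_t+1)d_g$ when an undelayed hop also costs a round. They discuss digraphs as well. Charalambous et al. [3] obtained exact averages in finite time on digraphs with delays.

For general graphs there are two standard guarantees in terms of the diameter. Flooding takes $\Delta$ rounds with packets of up to $n$ blocks. A spanning tree needs only one block per packet, but takes up to twice the radius in hops, which can be $2\Delta$ rounds. Hendrickx et al. [4] review the latter bound and give a graph on which scalar linear iterations cannot finish in $d_g$ steps. These works do not determine what intermediate packet lengths can achieve.

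The contributions of this paper are as follows.

1. The tree assumption is removed, with a convergence time below $2\Delta$ for large diameters (Theorem 2). Up to one hop and a logarithmic factor, packets of $n^{1/3}$ blocks give $12\Delta/7$ rounds, packets of $n^{1/4}$ blocks give $28\Delta/15$, and so on.
2. Every exponent in this sequence is optimal for differentiable protocols of gain $n^{o(1)}$, including nonlinear ones and ones with negative weights (Theorem 3(a)). For this class and almost every $\gamma\in(0,1/2)$, the time saved by packets of length $n^\gamma$ is determined within a factor of two.
3. A polynomial lower bound with a smaller exponent holds for all differentiable protocols (Theorem 3(b)).

Several ideas come from diameter approximation. The shrinking covers in Lemma 1 are due to Cairo, Grossi and Rizzi [5]. Used alone, they give the larger factor $2-2^{-k}$. Joining cover points by shortest paths appears in Li [6]. Graphs whose vertices are small collections of truncated tuples appear in the conditional hardness proof of [7]. The lower bounds below use no complexity hypothesis.

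Section II gives the model, Section III the algorithm, and Section IV the analysis. Section V illustrates the bounds, and Section VI concludes.

## II. Preliminaries and notations

### A. Problem statement

The target and the sensors obey

$$x_{\nu+1}=\Phi_\nu x_\nu+w_\nu,\qquad y^i_\nu=H^i_\nu x_\nu+v^i_\nu,\qquad i=1,\dots,n.$$

**Assumption 1.** The initial state and all noises are independent and Gaussian. The noises have zero mean and covariances $Q_\nu\succeq0$ and $\Sigma^i_\nu\succ0$. All sensors know $\Phi_\nu$, $Q_\nu$ and the initial distribution.

The *block* of sensor $i$ is

$$\xi_i=\bigl((H^i_\nu)^T(\Sigma^i_\nu)^{-1}y^i_\nu,\ (H^i_\nu)^T(\Sigma^i_\nu)^{-1}H^i_\nu\bigr).$$

**Assumption 2.** The graph $\mathcal G$ is undirected, connected and known at design time. It has $n\ge2$ vertices and diameter $d_g$. Between samples, sensors communicate in synchronous rounds. Each packet arrives $1+d$ rounds after it is sent, where $d\in\{0,\dots,d_t\}$ may vary arbitrarily.

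**Definition 1.** In a *fusion protocol* with deadline $T$ and packet length $b$, each sensor holds one real input. In each round it sends a vector in $\mathbb R^b$ to each neighbor, computed from its input and the packets received so far. After $T$ rounds, every sensor outputs the exact sum of the inputs, for all admissible delays.

Some regularity is needed, because one real number can encode many. As in [8], we use derivatives.

**Definition 2.** Set all delays to $d_t$. A protocol is *differentiable* if its local rules are differentiable along the run on some input vector. Fix that run.

A *chain* from $s$ to $t$ consists of the input of $s$, a sequence of transmitted scalars, and the output of $t$, each being an argument of the rule that computes the next. Its *weight* is the product of the corresponding partial derivatives. The *gain* $\kappa$ is the maximum over $s,t$ of the sum of the absolute weights of these chains.

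By the chain rule,

$$\sum_{\omega:s\to t}\operatorname{wt}(\omega)=1.\tag{1}$$

Thus linear protocols with nonnegative coefficients have $\kappa=1$. Each chain follows a walk with at most $T/(d_t+1)$ edges.

For $k\ge2$ put

$$m=n^{1/(k+1)},\quad e=\Bigl\lfloor\frac{2d_g}{2^{k+1}-1}\Bigr\rfloor,\quad R=d_g-e,\quad\rho=(2^{k-1}-1)e.$$

Then

$$2\rho+e\le d_g,\qquad4\rho+3e\le2d_g.\tag{2}$$

**Lemma 1.** There are at most $m\ln n+1$ sensors, called *collectors*, and disjoint rooted subtrees of depth at most $\rho$, called *cells*, each containing one *representative*, such that:

1. every sensor outside the cells is within distance $R$ of a collector;
2. every ball of radius $R$ contains at most $6m+\log_2n$ representatives.

*Proof.* Suppose a distribution gives mass at least $1/m$ to each of at most $n$ sets. By the union bound, $\lfloor m\ln n\rfloor+1$ samples meet all these sets with positive probability. We use this twice.

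Following [5], let $\rho_j=(2^j-1)e$. We construct sets $W_j$ of size at most $n/m^j$ such that every sensor is within $\rho_j$ of $W_j$. Let $W_0$ contain all sensors.

If every $R$-ball contains at least $|W_j|/m$ points of $W_j$, sampling gives collectors for all sensors, and no cells are needed. Otherwise, let $W_{j+1}$ be the part of $W_j$ in a ball $B(z,R)$ that contains fewer. From any sensor, move $e+\rho_j$ steps toward $z$, stopping at $z$ if it is reached. The resulting point is within $R-\rho_j$ of $z$, so its nearest point of $W_j$ lies in $W_{j+1}$. The new covering radius is at most $e+2\rho_j=\rho_{j+1}$.

If the process reaches $W_{k-1}$, a breadth-first forest partitions the sensors into at most $m^2$ trees $V_w$ of depth at most $\rho$. Consider the linear program

$$\max_{a\ge0}\sum_va_v\quad\text{subject to}\quad a(V_w)\le1,\quad a(B(z,R))\le m\quad\text{for all }w,z.$$

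Its value is at most $m^2$. Its dual minimizes $\sum_w\lambda_w+m\sum_z\mu_z$ over $\lambda,\mu\ge0$, subject to $\lambda_w+\mu(B(v,R))\ge1$ for $v\in V_w$. An optimal $\mu$ therefore has mass at most $m$.

Take an optimal $a$, and let the cells be the trees with $a(V_w)=1$. On the other trees, complementary slackness gives $\lambda_w=0$, so $\mu(B(v,R))\ge1$. Sampling from the normalized $\mu$ gives property 1.

In each cell, choose a representative independently with distribution $a$. The number in any $R$-ball has mean at most $m$. By the Chernoff bound, it is at least $l\ge6m$ with probability at most $2^{-l}$. A union bound gives property 2. $\square$

### B. Buffer technology

As in [1], packets carry time stamps and are stored on arrival. Group the rounds into *slots* of length $d_t+1$, and transmit only at the start of a slot. Each packet is then in the receiver's buffer by the end of that slot.

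We use two operations on shortest-path trees. *Gathering* adds values on their way to the root, and *spreading* copies a value from the root. Over distance $l$, each takes $l$ slots, and each sensor transmits at most one block per outgoing link.

Throughout, $a_+=\max(a,0)$ and $\|\cdot\|$ is the spectral norm. A *rectangle* is a product set $A\times B$. The coordinates of $s$ before position $i$ are written $s_{<i}$.

## III. Anti-delay DKF algorithm

Fix the objects of Lemma 1 and put $p_0=\lceil d_g/2\rceil-e\ge0$. The *port* of a cell is the sensor reached by moving $p_0$ steps from its representative toward its root, stopping at the root.

**Algorithm 1 (anti-delay DKF).** At sample $\nu$, each sensor does the following.

1. Predict $\bar x=\Phi_{\nu-1}\hat x_{\nu-1}$ and $\bar P=\Phi_{\nu-1}P_{\nu-1}\Phi_{\nu-1}^T+Q_{\nu-1}$.
2. Obtain $(\Theta,\Xi)=\sum_i\xi_i$ from Algorithm 2.
3. Set $P_\nu=(I+\bar P\Xi)^{-1}\bar P$ and $\hat x_\nu=\bar x+P_\nu(\Theta-\Xi\bar x)$.

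**Algorithm 2 (finite-time fusion).** Assign each sensor outside the cells to one collector within distance $R$. Run three streams in parallel.

1. Each collector gathers the blocks of its assigned sensors and spreads their sum to all sensors.
2. Each collector gathers the blocks of all sensors in cells and spreads their sum to its assigned sensors.
3. The cells exchange their sums in four stages.
   - (a) Each cell gathers its blocks at its root and passes the sum to its port.
   - (b) Each port spreads this sum to distance $\lceil d_g/2\rceil$.
   - (c) Each port gathers one designated copy of every cell's sum from within distance $\lfloor d_g/2\rfloor$.
   - (d) Each port returns the result to its root, which spreads it over the cell.

Each sensor adds the results of stream 1 to its result from stream 2 or stream 3.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 gives every sensor the centralized Kalman estimate and covariance.

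*Proof.* The copies required in stage (c) exist because two ports are at most $d_g$ apart. Stream 1 counts each block outside the cells once. Stream 2 or stream 3 counts each remaining block once. So the sum is exact.

Let $H$ and $\Sigma$ be the stacked measurement matrix and noise covariance. Then $\Xi=H^T\Sigma^{-1}H$, and

$$\bar PH^T(H\bar PH^T+\Sigma)^{-1}=(I+\bar P\Xi)^{-1}\bar PH^T\Sigma^{-1}.$$

Hence step 3 is the centralized update. $\square$

## IV. Stability analysis

### A. Convergence analysis

**Theorem 2.** Under Assumption 2, for every $k\ge2$ and every admissible sequence of delays, Algorithm 2 finishes within

$$T_k=(d_t+1)\Bigl(2d_g-\Bigl\lfloor\frac{2d_g}{2^{k+1}-1}\Bigr\rfloor\Bigr)$$

rounds. Its gain is one. Each link carries $O(n^{1/(k+1)}\log n)$ blocks in total per sample, with an absolute implied constant.

*Proof.* Streams 1 and 2 take $R+d_g=2d_g-e$ slots. Stream 3 takes at most $d_g+2\rho+2(\rho-p_0)_+$ slots. This is $d_g+2\rho$ if $\rho\le p_0$, and at most $4\rho+2e$ otherwise. By (2), both are at most $2d_g-e$.

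Streams 1 and 2 use at most four blocks per collector on each directed link. Stages (a) and (d) use at most four blocks, because the cells are disjoint.

In stages (b) and (c), a sensor transmits for a port only if it is within $\lfloor d_g/2\rfloor$ of that port. It is then within $\lfloor d_g/2\rfloor+p_0=R$ of the cell's representative. By Lemma 1, these stages use at most $2(6m+\log_2n)$ blocks per directed link.

All coefficients are nonnegative, so the gain is one. $\square$

### B. Minimum packet length

**Theorem 3.** Fix $k\ge1$, $d_t\ge0$, $\eta>0$ and $1\le\theta<2-2^{-k}$. For each statement below, there are connected undirected graphs, with $n$ arbitrarily large and diameter above any prescribed number, on which every differentiable fusion protocol with $T\le\theta\Delta$ satisfies it.

- **(a)** $b\kappa^2\ge n^{1/(k+1)-\eta}$.
- **(b)** $b\ge n^{1/(k+2)^2}$, whatever the gain.

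These bounds apply to exact DKFs. For a scalar state with standard normal prior and $H^i=\Sigma^i=1$, the centralized estimate is $\sum_iy^i/(n+1)$.

The proof builds a network in which every short source-to-sink walk crosses one of a few bottleneck edges. It then shows that these edges cannot count every input exactly once unless their packets are long.

#### 1) The network

In this subsection $e$ is a free positive integer. Put

$$r_i=(2^{k+1-i}-1)e\quad(0\le i\le k+1),\qquad L=r_0,\qquad D=L+e=2^{k+1}e.$$

Thus $r_{i-1}=2r_i+e$, $r_k=e$ and $D/2=r_1+e$.

Take finite alphabets $\Omega_0,\dots,\Omega_k$ and the following families of rectangles, with $Z\ge2$ rectangles in total.

- The family $\mathcal R_0$ covers $\Omega_1\times\Omega_1$.
- For $1\le i\le k$, every set $\{a\}\times Y\subseteq\Omega_i\times\Omega_0$ with $1\le|Y|\le k+1$ lies in a member of $\mathcal R_i$.

The *sources* $s$ and the *sinks* $t$ form two copies of $\Omega_0\times\dots\times\Omega_k$. A *test* asks whether a coordinate of $s$ or $t$ belongs to a side of one of the rectangles.

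A *token* $(z,p)$ consists of a source or sink $z$ and a *depth* $p\in\{0,\dots,L-1\}$. Its *height* is $L-p$ and its *class* is $z_0$. Suppose $z'$ is of the same kind as $z$ and first differs from it at coordinate $i$, with $i=k+1$ if $z'=z$. The *closeness* of the token to $z'$ is

$$\bigl(L-\max(p,\,2r_i-p)\bigr)_+.\tag{3}$$

Closeness to the other kind is zero. Formula (3) depends only on the coordinates $z_i$ with $r_i>p$. We identify tokens of the same kind and depth that agree on those coordinates.

A *configuration* $F$ is a multiset of tokens in which any $j\ge1$ tokens, with largest height $U$ and least height $\mu$, satisfy

$$(U+e)+(2^{j-1}-1)(\mu+e)\le D.\tag{4}$$

Let $c_F(z)$ be the largest closeness of a token of $F$ to $z$, or zero if $F$ is empty. By (4), if a highest token has depth $p$, then

$$\text{every other token has height at most }\min(p-e,\,r_1).\tag{5}$$

Write $\sigma_h(a)=\operatorname{sign}(a)(|a|-h)_+$. A *pattern* for $F$ is an integer function $\varphi(s,t)\in[-L,L]$ such that, for each $0\le h<L$, the function $\sigma_h\varphi$ is determined by:

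- at most $6^{L-h}$ fixed tests;
- the truth values of $s_0=z_0$ for source tokens and of $t_0=z_0$ for sink tokens, using only tokens of height greater than $h$.

The vertices of the network are the pairs $(F,\varphi)$. The *potential* $g(s,t)$ of a vertex is $\varphi(s,t)$ clipped to $[-c_F(t),c_F(s)]$. Source $s$ is the vertex $(\{(s,0)\},L)$, and sink $t$ is the vertex $(\{(t,0)\},-L)$.

Two vertices are joined by an *ordinary edge* if both $c_F$ and $g$ differ by at most one everywhere. Two other vertices are joined by a *special edge* if they have the same $F$ and their potentials agree outside the served set in one row of the following table.

| Type | Configuration | Label | Served pairs |
|---|---|---|---|
| $(i,+)$ | one source token $(z,p)$, $p\ge r_i$ | $z_{<i}$ | $s_{<i}=z_{<i}$, $(s_i,t_0)\in X$ |
| $(i,-)$ | one sink token $(z,p)$, $p\ge r_i$ | $z_{<i}$ | $t_{<i}=z_{<i}$, $(t_i,s_0)\in X$ |
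| $0$ | one source and one sink token, of depths $\ge r_1$ | their classes $(\alpha,\beta)$ | $(s_0,t_0)=(\alpha,\beta)$, $(s_1,t_1)\in X$ |

Here $1\le i\le k$, with $X\in\mathcal R_i$ in the first two rows and $X\in\mathcal R_0$ in the last. Fix one type, label and rectangle for each special edge.

**Lemma 2.** The network has the following properties, with constants depending only on $k$ and $e$.

1. A nonempty configuration has $j\le k+1$ tokens. It is determined by their kinds, depths and classes, together with coordinates $1,\dots,k+1-j$ of a highest token. Each configuration has $Z^{O(1)}$ patterns, and at most $Z^{O(1)}$ special edges share a type and label.
2. Every walk from $s$ to $t$ with fewer than $2L$ edges contains an edge serving $(s,t)$. On such a walk, no edge of a minus type precedes one of a plus type.
3. The diameter lies between $L$ and $D+2$.

*Proof.* 1) By (4), a highest token has depth $p\ge(2^{j-1}-1)e$. Since $p<L$, we get $j\le k+1$ and $p\ge r_{k+2-j}$. By (5), the other tokens have depth above $r_1$, so only their classes matter. A pattern is a function of boundedly many bits, and each test has $O(Z)$ choices. A type and label leave $O(1)$ configurations.

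2) The value $g(s,t)$ goes from $L$ to $-L$, and it changes by at most one on each edge that does not serve $(s,t)$. This proves the first claim.

The function $c_F$ changes by at most one on every edge. A minus edge has $c_F(s)=0$, so it is at least $L$ steps from $s$. Likewise, a plus edge is at least $L$ steps from $t$. This proves the second claim. The same reasoning shows that $s$ and $t$ are at least $L$ apart.

3) Let $u=(F_u,\varphi_u)$ and $v=(F_v,\varphi_v)$. We construct a walk from $u$ to $v$ with at most $D+2$ edges.

*Step 1: configurations.* For $0\le\tau\le D$, form $F_\tau$ from the tokens of $u$, deepened by $\tau$, and those of $v$, deepened by $D-\tau$. Delete tokens whose depth reaches $L$. By (3), $c_{F_\tau}$ changes by at most one per step.

To check (4), assume by symmetry that $\tau\le D/2$. By (5), only a highest token of $v$ can survive, and its height plus $e$ is at most $\tau$. Sets of tokens that omit it inherit (4).

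Take $j\ge2$ tokens that include it, and let $w\le\tau$ be their least height plus $e$. Let $U'$ and $\mu'$ be the largest and least values of height plus $e$ that the other $j-1$ tokens had in $u$. Then $U'\ge\mu'\ge w+\tau\ge2w$. The largest present value is at most $\max(U'-\tau,\tau)\le U'-w$. So the left side of (4) is at most

$$U'+(2^{j-2}-1)2w\le U'+(2^{j-2}-1)\mu'\le D.$$

*Step 2: interpolation.* Let $a\vee a'$ be whichever number has the larger modulus, taking $a$ in a tie. For integers $a,a'\in[-L,L]$ with $|a-a'|\le D$, the sequence

$$\sigma_\tau(a)\vee\sigma_{D-\tau}(a')\tag{6}$$

goes from $a$ to $a'$ in steps of size at most one. For equal signs this is immediate. For opposite signs, the first term reaches zero before the second leaves zero.

Let $p\le q$ be the depths of highest tokens of $u$ and $v$, exchanging the vertices if necessary. Use depth $L$ for an empty configuration. Clip $\varphi_u$ to modulus $L-p$ and $\varphi_v$ to modulus $L-q$. This changes neither potential.

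If $p+q>L-e$, the clipped patterns differ by less than $D$. Define $\varphi_\tau$ from them by (6), and go to Step 5.

*Step 3: further clipping.* Now let $p+q\le L-e=2r_1$. By symmetry, assume that the highest token $(z,p)$ of $u$ is a source token. Let $i\in\{1,\dots,k\}$ be largest with $2r_i\ge p+q$, and put

$$\lambda=\max(r_i,2p),\qquad\tau_1=\lambda-p.$$

Maximality of $i$ gives $r_i\le p+q+e$. Checking the two possible values of $\lambda$, we obtain

$$\lambda<L,\qquad\max(1,p)\le\tau_1\le q+e,\qquad2\lambda+q-p\le4r_i\le2r_{i-1}.\tag{7}$$

Choose $A\times B\in\mathcal R_i$ such that $z_i\in A$ and $B$ contains the classes of all sink tokens of $v$.

If the highest token $(z',q)$ of $v$ is a sink token and $q<r_1$, choose $A'\times B'\in\mathcal R_0$ containing $(z_1,z'_1)$, and set

$$S^*=\{s:s_0=z_0,\ s_1\in A'\},\qquad T^*=\{t:t_0=z'_0,\ t_1\in B'\}.$$

Otherwise let $S^*$ contain all sources and let $T^*$ be empty.

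Clip the patterns of $u$ and $v$ further, to functions $\varphi^0$ and $\varphi'$ with

$$\varphi^0\ge-p,\qquad\varphi^0\le L-q\ \text{ if }s_i\notin A,\qquad\varphi^0\le p+e\ \text{ if }s\notin S^*,$$

$$\varphi'\ge0\ \text{ if }t_0\notin B,\qquad\varphi'\ge-(q+e)\ \text{ if }t\notin T^*.$$

Again neither potential changes. This follows from (3) and (5), using $L-2r_i+p\le L-q$, $L-2r_1=e$, and $L-q\le q+e$ when $q\ge r_1$.

Let $\varphi^1=\min(\varphi^0,L-q)$ where $t_0\in B$, and $\varphi^1=\varphi^0$ elsewhere. We claim that

$$|\varphi^1-\varphi'|\le D\quad\text{outside }S^*\times T^*.\tag{8}$$

Always $\varphi'-\varphi^1\le L-q+p\le D$. The reverse difference is at most $L$ if $t_0\notin B$. It is at most $(L-q)+(q+e)$ if $t_0\in B$ and $t\notin T^*$. It is at most $(p+e)+(L-q)$ if $s\notin S^*$. This proves (8).

*Step 4: two switches.* Up to time $\tau_1$, use $\varphi_\tau=\sigma_\tau\varphi^0$. At time $\tau_1$, switch to $\sigma_{\tau_1}\varphi^1$.

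By (5) and (7), $F_{\tau_1}=\{(z,\lambda)\}$. The two patterns differ only where $(s_i,t_0)\in A\times B$. Where they differ, both are at least $(L-q-\tau_1)_+$. If $s_{<i}\ne z_{<i}$, then (3) and (7) give

$$c_{F_{\tau_1}}(s)\le(L-2r_{i-1}+\lambda)_+\le(L-q-\tau_1)_+,$$

so the potentials agree at $(s,t)$. The switch therefore meets the condition for type $(i,+)$.

From then on, use $\varphi_\tau=\sigma_\tau\varphi^1\vee\sigma_{D-\tau}\varphi'$ outside $S^*\times T^*$. This continues the walk, because $\sigma_{D-\tau_1}\varphi'=0$.

On $S^*\times T^*$, use $\sigma_\tau\varphi^1$ up to time $D/2$, and switch at that time to $\sigma_{D-\tau}\varphi'$. If $T^*$ is nonempty, then $\tau_1<D/2$, and $F_{D/2}$ consists of the two highest tokens at depths above $r_1$. So this switch meets the condition for type $0$.

By (6) and (8), every other step changes the potential by at most one.

*Step 5: admissibility.* It remains to check that $\varphi_\tau$ is a pattern for $F_\tau$ when $0<\tau<D$. If a function is clipped to an interval containing zero, its image under $\sigma_h$ is determined by the interval and by the image of the original function.

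Ignore for the moment the exception on $S^*\times T^*$. Then $\sigma_h\varphi_\tau$ is determined by $\sigma_{h+\tau}\varphi_u$, by $\sigma_{h+D-\tau}\varphi_v$, by four new tests, and by the class comparisons used in clipping. The number of tests is at most $2\cdot6^{L-h-1}+4\le6^{L-h}$.

Inherited class comparisons concern tokens whose height in $F_\tau$ exceeds $h$. A comparison used in clipping matters only while the corresponding highest token has height above $h$, since otherwise the clipped term vanishes under $\sigma_h$.

Finally, on $S^*\times T^*$ both $|\varphi^1|$ and $|\varphi'|$ are at most $L-q$. The term that the exception discards therefore has modulus at most

$$\bigl(L-q-\max(\tau,D-\tau)\bigr)_+.$$

If this exceeds $h$, both highest tokens have height above $h$, so membership in $S^*\times T^*$ can be decided. Otherwise the exception does not affect $\sigma_h\varphi_\tau$. $\square$

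#### 2) Two families of rectangles

The first family combines a parity contradiction in the style of Tseitin [9] with inner-product matrices. Spectral bounds for composed matrices of this kind go back to work such as [10].

**Lemma 3.** For every $\delta>0$ there are arbitrarily large sets $\Omega$, of size $K$, with a symmetric $K\times K$ matrix $\Lambda$ and a cover of $\Omega^2$ by at most $K^\delta$ rectangles, such that:

1. the entries of $\Lambda$ are bounded independently of $K$;
2. all but $o(K)$ rows have mean one;
3. the restriction of $\Lambda$ to each rectangle has norm at most $K^{1/2+\delta}$.

*Proof.* Fix a large integer $w$, put $l=w^2$, and let $\mathbb F$ be the field of order $2^f$, with $f\to\infty$. An element $a\in\Omega$ has one coordinate $a_E\in\mathbb F$ for each $w$-subset $E$ of $\{1,\dots,2l\}$.

For each $E$, choose elements $c_{E,j}$, $j\in E$, consisting of $w-1$ elements independent over $\mathbb F_2$ and their sum. They sum to zero, and no nonempty proper subsum vanishes. Put

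$$\chi_j(a,a')=\pm(-1)^{\operatorname{Tr}\sum_{E\ni j}c_{E,j}a_Ea'_E},$$

with the minus sign only for $j=1$. Define $\chi_S=\prod_{j\in S}\chi_j$ and $\Lambda=\sum_{|S|\le l}\chi_S$. Property 1 is clear.

The product of all the $\chi_j$ is $-1$, so every pair has some $\chi_j=-1$. Fixing $j$ and $(a_E)_{E\ni j}$ turns this condition into a rectangle. These $2lK^{w/(2l)}$ rectangles cover $\Omega^2$.

Up to sign, $\chi_S$ is a tensor product over the sets $E$. The factor is a Hadamard matrix if $S$ splits $E$, and an all-ones matrix otherwise. Every nonempty $S$ in the sum splits some $E$. Hence every row with no zero coordinate has mean one, which gives property 2.

Where $\chi_j=-1$, the terms for $S\not\ni j$ and $S\cup\{j\}$ cancel, leaving only sets of size $l$. Such a set splits all but a fraction $2^{1-w}$ of the sets $E$, so $\|\chi_S\|\le K^{1/2+2^{-w}}$. Taking $w$ large completes the proof. $\square$

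The second family is Razborov's [11]. The case $J=1$ of the next lemma is Gál's rank argument [12].

**Lemma 4.** There are sets $\Omega(f)$ of size $2^{(1+o(1))f^2}$, each with a cover of $\Omega(f)^2$ by $2^{O(f)}$ rectangles that is closed under transposition, with the following property.

Let $\Gamma_1,\dots,\Gamma_J$ be such sets, and suppose that $\sum_{j,X}M_{j,X}(s,t)=1$ for all $s,t\in\prod_j\Gamma_j$. Here $X$ ranges over the cover of $\Gamma_j^2$, and $M_{j,X}$ vanishes unless $(s_j,t_j)\in X$. Suppose also that $\sum_X\operatorname{rank}M_{j,X}\le\varrho_j$ whenever $s_{<j}$ and $t_{>j}$ are fixed. Then

$$\sum_j\varrho_j/|\Gamma_j|\ge1.$$

*Proof.* Let $\Omega(f)$ consist of the subsets of $\{1,\dots,2^f\}$ of size at most $f$. Let $G(a,a')$ be the indicator that $a$ and $a'$ are disjoint. The identity $G(a,a')=\sum_{z\subseteq a\cap a'}(-1)^{|z|}$ factors $G$ into invertible triangular and diagonal matrices. So $G$ is nonsingular.

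Intersecting pairs are covered by $2^f$ rectangles, one for each common element. For a uniformly random set $W$, the rectangle $\{a\subseteq W\}\times\{a'\cap W=\emptyset\}$ contains a given disjoint pair with probability at least $4^{-f}$. Hence $2^{O(f)}$ such rectangles cover all disjoint pairs. Add the transposes. The matrix $G$ is constant on each rectangle.

We show by induction on $J$ that if the identity holds for all $t$, and for all $s$ in a set of density $\pi$, then $\pi\le\sum_j\varrho_j/|\Gamma_j|$. For $J=0$ the sum is empty, so the set is empty.

Fix a prefix $s_{<J}$, and let $S'\subseteq\Gamma_J$ be its set of admissible last coordinates. Let $U_X$ be the column space of $M_{J,X}$ on $S'$. Call $a\in\Gamma_J$ *bad* if the all-ones vector lies in the sum of the spaces $U_{A\times B}$ with $a\in B$.

Multiplying each summand by the value of $G$ on its rectangle produces column $a$ of $G$ on $S'$. Thus the bad columns have rank at most $\varrho_J$ on $S'$. Since $G$ is nonsingular, this rank is at least their number minus $|\Gamma_J\setminus S'|$. So at least $|S'|-\varrho_J$ values are not bad.

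By averaging, some $a$ is not bad for a set of prefixes of density at least $\pi-\varrho_J/|\Gamma_J|$. For each such prefix, choose a linear functional on $\mathbb R^{S'}$ that equals one on the all-ones vector and annihilates every $U_{A\times B}$ with $a\in B$. Use the zero functional for the other prefixes.

Set $t_J=a$ and apply these functionals. The terms with $j=J$ disappear. The others keep their support conditions and rank bounds, because only rows with the same prefix are combined. The induction hypothesis finishes the proof. $\square$

#### 3) Proof of Theorem 3

Since $2L=(2-2^{-k})D$, we can fix $e$ so large that $\theta(D+2)<2L$ and $L$ exceeds the prescribed diameter. Every chain then has fewer than $2L$ edges, and $T$ is bounded independently of the alphabets.

In both parts, we obtain $\mathcal R_i$ for $i\ge1$ from a cover by forming all rectangles

$$\Bigl(\bigcap_{j=1}^{k+1}A_j\Bigr)\times\Bigl(\bigcup_{j=1}^{k+1}B_j\Bigr),\tag{9}$$

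where each $A_j\times B_j$ belongs to the cover. They have the required covering property. Each is a disjoint union of at most $k+1$ subrectangles of members of the cover.

By Lemma 2, each chain from $s$ to $t$ crosses an edge serving $(s,t)$. Mark a nonempty set of its special crossings, and call the list of their types and rectangles the *signature* $\zeta$. Inclusion–exclusion in (1) gives

$$1=\sum_\zeta(-1)^{|\zeta|-1}M_\zeta(s,t).\tag{10}$$

Here $M_\zeta(s,t)$ is the total weight of marked chains from $s$ to $t$ with signature $\zeta$ whose marks all serve $(s,t)$. There are $Z^{O(1)}$ signatures.

*(a)* Take every $\Omega_i$ to be the set of Lemma 3, and let $\mathcal R_0$ be its cover. Constants in the exponents below depend only on $k$ and $e$. Lemma 2 gives $K^{k+1}\le n\le K^{k+1+O(\delta)}$. Define

$$\Psi(s,t)=\Lambda(s_1,t_1)\prod_{i=1}^k\Lambda(s_i,t_0)\Lambda(t_i,s_0).$$

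The pairs of coordinates in this product form a tree. Averaging out its leaves one at a time gives $\mathbb E\Psi=1+o(1)$ for uniform $s$ and $t$.

Fix $\zeta$. Freeze all coordinates except the two that occur in the rectangle condition of the first mark. This fixes the label of the first mark. Only $K^{O(\delta)}$ edges are then possible for it, and they carry at most $r=2bTK^{O(\delta)}$ scalars.

Each later mark requires a label $\ell$ to equal a prefix $\ell'$ of $s$ or of $t$. A mark of type $0$ imposes two such conditions. Write each condition as

$$\mathbf 1[\ell=\ell']=\mathbb E_\varepsilon[\varepsilon(\ell)\varepsilon(\ell')],$$

using a separate family of independent random signs for each.

This expresses $M_\zeta$ as an average of $K\times K$ matrices $M^\varepsilon$ supported on the first rectangle. In $M^\varepsilon$, the signs $\varepsilon(\ell')$ and the rectangle conditions only scale rows and columns. The signs $\varepsilon(\ell)$ depend only on the part of the chain after the first mark. Cutting the chains at that mark therefore gives $\operatorname{rank}M^\varepsilon\le r$. A chain has at most $2^{2L}$ markings, so the entries are $O(\kappa)$.

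The other factors of $\Psi$ are bounded row or column scalings. After absorbing them, the matrix has Frobenius norm $O(\kappa K)$, and hence nuclear norm $O(\kappa K\sqrt r)$. By Lemma 3 and (9), $\Lambda$ has norm $O(K^{1/2+\delta})$ on the first rectangle. Duality of the nuclear and spectral norms, followed by averaging over the signs and frozen coordinates, gives

$$|\mathbb E(\Psi M_\zeta)|=O\bigl(\kappa\sqrt r\,K^{-1/2+\delta}\bigr).$$

Multiplying (10) by $\Psi$ and averaging now yields $b\kappa^2\ge K^{1-O(\delta)}$ for large $K$. A sufficiently small $\delta$ proves (a).

*(b)* Take sets $\Omega$ and $\Omega'$ from Lemma 4, of sizes $K$ and $K^{2k+1+o(1)}$. Put

$$\Omega_0=\Omega^k,\qquad\Omega_1=\Omega'\times\Omega,\qquad\Omega_i=\Omega\quad(i\ge2).$$

Write $s_1=(s_1',s_1'')$. Let $\mathcal R_0$ be the cover of $(\Omega')^2$, applied to $(s_1',t_1')$. Form $\mathcal R_i$ by (9) from the cover of $\Omega^2$, applied to the $\Omega$-part of coordinate $i$ and to component $i$ of coordinate $0$. Then $Z=K^{o(1)}$, and Lemma 2 gives $n\le K^{k^2+4k+1+o(1)}$.

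For type $0$, drop the label condition from the meaning of "serves". This only enlarges the served sets, so (10) holds with the new meaning.

Cut each marked chain at its last plus mark. If it has none, cut at its first minus mark. If it has neither, cut at its first mark. By Lemma 2, all label conditions before the cut concern $s$, and all those after it concern $t$. Rectangle conditions only scale rows and columns. Hence the rank of $M_\zeta$ is at most the number of scalars available at the cut.

For a plus or minus cut, this number is $bK^{o(1)}$ once the label is fixed. For a type $0$ cut, it is $bK^{2k+o(1)}$ in total.

Order the coordinates as

$$s=(s_{0,k},\dots,s_{0,1},\ s_1',\ s_1'',s_2,\dots,s_k),$$

$$t=(t_k,\dots,t_2,t_1'',\ t_1',\ t_{0,1},\dots,t_{0,k}).$$

Each type compares two coordinates in the same position $j$. A plus label is determined by $s_{<j}$, and a minus label by $t_{>j}$. After splitting the rectangles (9), Lemma 4 applies to (10) and gives $1\le bK^{-1+o(1)}$. Since $k^2+4k+1<(k+2)^2$, part (b) follows. $\square$

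**Remark 1 (optimality).** Let $k\ge2$ and

$$2-\frac2{2^{k+1}-1}<\theta<2-2^{-k}.$$

Then $T_k\le\theta\Delta$ for all sufficiently large $d_g$. By Theorems 2 and 3(a), the worst-case packet exponent for this deadline is exactly $1/(k+1)$ among differentiable protocols of gain $n^{o(1)}$.

Now let $k\ge1$ and $1/(k+2)<\gamma<1/(k+1)$. For the same protocols and large networks, packets of length $n^\gamma$ always save at least $2^{-k-1}\Delta$ from $2\Delta$, up to one slot. In the worst case they cannot save more than $(2^{-k}+o(1))\Delta$.

### C. Boundedness of error covariances

By Theorem 1, every sensor has the centralized error covariance. It is therefore bounded whenever any estimator using the same measurements has bounded error covariance. Unlike the bound in [1, Theorem 3], it does not depend on $d_t$ and does not require $\Phi_\nu$ to be invertible. The delay affects only the time at which the estimate becomes available.

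**Remark 2 (allowable delay).** If a sampling interval contains $T_s$ rounds, Algorithm 1 finishes within it whenever

$$d_t\le\frac{T_s}{2d_g-\lfloor2d_g/(2^{k+1}-1)\rfloor}-1.$$

**Remark 3 (directed graphs).** Theorem 2 uses the symmetry of distances and is not claimed for digraphs. Theorem 3 does apply to the class of strongly connected digraphs, which contains the networks above. In particular, no differentiable protocol with fixed packet length achieves exact fusion in $\Delta$ rounds on all of them.

## V. Numerical illustration

The table evaluates the bounds, ignoring rounding by one slot. The last column concerns differentiable protocols of gain $n^{o(1)}$.

| Method | $T/\Delta$ | Blocks per packet | Exponent necessary for every factor below |
|---|---|---|---|
| Flooding | $1$ | $n$ | |
| Algorithm 2, $k=2$ | $12/7$ | $O(n^{1/3}\log n)$ | $7/4$ |
| Algorithm 2, $k=3$ | $28/15$ | $O(n^{1/4}\log n)$ | $15/8$ |
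| Algorithm 2, $k=4$ | $60/31$ | $O(n^{1/5}\log n)$ | $31/16$ |
| Spanning tree | $2$ | $1$ | |

For $d_g=14$ and $d_t=4$, the spanning-tree guarantee is 140 rounds, and Algorithm 2 with $k=2$ guarantees 120. These figures come from the formulas, and no simulation is reported. The networks of Theorem 3 are very large worst-case examples.

## VI. Conclusion

Finite-time Kalman fusion with time-varying delays has been extended from trees to all known connected undirected networks, with an explicit trade-off between convergence time and packet length. For every $k\ge2$, the packet exponent $1/(k+1)$ is optimal for its deadline among differentiable protocols of subpolynomial gain.

Two questions remain open. The first is the exact deadline at which one exponent gives way to the next. The second is whether unrestricted gain lowers the exponent, which then lies between $1/(k+2)^2$ and $1/(k+1)$.
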